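# GENERIC CONVERGENCE RATES OF VISCOSITY SOLUTIONS FOR SMOOTH PESSIMISTIC BILEVEL PROBLEMS WITH INTERIOR NASH EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularization of pessimistic bilevel problems by strict ε-Nash equilibria is studied for $C^\infty$ data on Euclidean balls. The followers' costs are strongly convex in their own strategies, and their best replies are interior. With two or three scalar followers, and any number of leader variables, an open dense set of problems has a unique viscosity solution. This solution solves a nondegenerate nonlinear program, and the error in the value is $c\sqrt\varepsilon+O(\varepsilon)$ with $c>0$. The same holds for any number of followers if the leader has at most eight variables. With four or more scalar followers no exponent works for all leader dimensions: for each prime $m\ge11$, the error has exact order $\varepsilon^{1/(2m+2)}$ on an open set of problems with $2m^2+9$ leader variables. The threshold is also determined for vector strategies.

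2020 Mathematics Subject Classification: 91A65, 90C31, 49J53, 58K25.

Keywords and phrases: bilevel problem, Nash equilibrium, viscosity solution, genericity, rate of convergence.

## 1. Introduction

Let $T$ and $K_1,\dots,K_k$, $k\ge2$, be the closed unit balls of $\mathbb R^d$ and $\mathbb R^{n_1},\dots,\mathbb R^{n_k}$, and put

$$K=\prod_iK_i,\qquad n=\sum_in_i,\qquad \kappa=n-\max_in_i .$$

A leader with cost $L$ chooses $t\in T$. Then $k$ followers with costs $f_1,\dots,f_k$ choose a profile $\boldsymbol x\in K$. All costs belong to $C^\infty(T\times K)$, and for every $i$ we assume:

(a₁) the Hessian of $f_i$ with respect to $x_i$ is positive definite on $T\times K$;

(a₂) the best reply $B_i(t,\boldsymbol x_{-i})$ always lies in the interior of $K_i$.

The data $(f,L)$ satisfying these conditions form an open set $\mathcal D$ in the $C^\infty$ topology. The total regret of the followers is

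$$V(t,\boldsymbol x)=\sum_{i=1}^k\Big(f_i(t,\boldsymbol x)-\min_{x_i'\in K_i}f_i(t,x_i',\boldsymbol x_{-i})\Big).$$

The Nash equilibria form the set $\mathcal N(t)=\{V(t,\cdot)=0\}$, and the strict ε-equilibria of [17] form the set $\widetilde{\mathcal N}^\varepsilon(t)=\{V(t,\cdot)<\varepsilon\}$. The pessimistic problem and its regularization are

$$(P)\quad\text{minimize }\ \omega(t)=\max_{\boldsymbol x\in\mathcal N(t)}L(t,\boldsymbol x)\ \text{ over }T,$$

$$(P^\varepsilon)\quad\text{minimize }\ \omega^\varepsilon(t)=\sup_{\boldsymbol x\in\widetilde{\mathcal N}^\varepsilon(t)}L(t,\boldsymbol x)\ \text{ over }T.$$

Their infima are denoted by $v$ and $v^\varepsilon$. Problem $(P)$ may have no solution. Lignola and Morgan [15] proved, in a much wider setting, that $(P^\varepsilon)$ has a solution $t_\varepsilon$ and that $v^\varepsilon\to v$. This led them to the following notion.

**Definition 1.1** [15]. A *viscosity solution* of $(P)$ is a limit of solutions $t_{\varepsilon_j}$ of $(P^{\varepsilon_j})$, with $\varepsilon_j\downarrow0$.

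Their results do not say whether this point is unique, which conditions determine it, or how small ε must be to reach a given accuracy. We study these questions for typical data and prove that:

- if $\kappa\le2$ or $d\le8$, then on an open dense subset of $\mathcal D$ the viscosity solution $t^*$ is unique and solves an explicit nondegenerate nonlinear program; moreover $|t_\varepsilon-t^*|=O(\sqrt\varepsilon)$ and $v^\varepsilon=v+c\sqrt\varepsilon+O(\varepsilon)$ with $c>0$ (Theorem 3.1);

- if $\kappa\ge3$, $m\ge11$ is prime and $d=2m^2+9$, then on a nonempty open subset of $\mathcal D$ the error $v^\varepsilon-v$ has exact order $\varepsilon^{1/(2m+2)}$ (Theorem 4.1).

So a generic Hölder exponent independent of the leader's dimension exists exactly when $\kappa\le2$. For scalar strategies this means at most three followers.

The later work on viscosity solutions in [16, 7] concerns existence and convergence. A linear error bound is known for one follower with finitely many pure responses, under an inducibility condition [11]. Without genericity, the value functions of smooth bilevel problems can be very irregular [5]. Generic optimistic problems with one follower and one leader variable are described in [13]. Generic regularity of equilibria, as in Harsanyi's theorem [12], does not settle the present questions, because the leader selects the game and may prefer a degenerate one. Burke, Lewis and Overton [6] found such a preference in the minimization of the spectral abscissa. Theorem 4.1 exhibits one that survives every small smooth perturbation of a game.

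Several ideas in the proofs are borrowed. The index is a standard test for robustness of equilibria [19]. The dimension count in Section 3 follows Drusvyatskiy, Ioffe and Lewis [9]. Deforming a curve after blowing up is a device of A'Campo [1]. The link between polynomial Pell equations and torsion points goes back to Abel (see [2]).

## 2. Preliminary Results

Let $z$ be an isolated zero of a smooth map $F$ between spaces of dimension $n$. Its *index* is the degree of $F$ on a small ball around $z$, and its *corank* is $\dim\ker DF(z)$. Its *multiplicity* is the dimension of the algebra of germs at $z$ modulo the components of $F$. A zero is *regular* if its multiplicity is one, and a *fold* if its multiplicity is two. Folds have index zero.

We use the following standard facts [3]. A zero of nonzero index persists under uniformly small perturbations. The absolute value of the index is at most the multiplicity. Under a small smooth perturbation, the total multiplicity near $z$ cannot increase. Multiplying $F$ by an invertible matrix function changes none of these notions, except possibly the sign of the index.

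The *Milnor number* of a function at a critical point is the multiplicity of its gradient there. For dimension, stratification and generic smoothness in semi-algebraic geometry we refer to [4].

For a game $f$ we put $F=(\nabla_{x_1}f_1,\dots,\nabla_{x_k}f_k)$.

**Lemma 2.1.** *Let $f$ satisfy* (a₁) *and* (a₂).

(i) *The set $\mathcal N(t)$ is the zero set of $F(t,\cdot)$. This map has no zero on $\partial K$ and has degree one. Moreover $V=\frac12|\widehat F|^2$, where $\widehat F$ is the product of a smooth invertible matrix function and $F$.*

(ii) *Every smooth map $F'$ close to $F$ arises, up to such a matrix factor, from a game $f'$ close to $f$.*

**Proof.** Taylor's formula gives smooth positive definite matrices $A_i,Q_i$ such that $F_i=A_i(x_i-B_i)$ and the regret of follower $i$ is $\frac12|Q_i^{1/2}(x_i-B_i)|^2$. The map $\boldsymbol x-B(t,\boldsymbol x)$ has degree one by (a₂). This proves (i).

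The map $F_i'$ is strongly monotone in $x_i$, and has a unique zero $B_i'(t,\boldsymbol x_{-i})$, which is close to $B_i$ in $C^\infty$. Put $f_i'=f_i-\langle F_i(t,B_i',\boldsymbol x_{-i}),x_i\rangle$. Both $\nabla_{x_i}f_i'$ and $F_i'$ are invertible matrix multiples of $x_i-B_i'$. □

At a zero of corank at most two, choose a nonzero $(n-2)$-minor of $DF$. The corresponding $n-2$ equations define a surface, parametrized by the two remaining coordinates $(X,Y)$, which we center at the zero. On this surface the two remaining components of $F$ are the real and imaginary parts of a *reduced germ* $\Psi:(\mathbb R^2,0)\to(\mathbb C,0)$. It has the same multiplicity as $F$ and, up to sign, the same index.

We call a map $F:K\to\mathbb R^n$ *μ-tame* if:

- it has no zero on $\partial K$, its degree is one, and its zeros have total multiplicity at most μ;
- each zero has corank at most two and admits a reduced germ Ψ such that $|\Psi|^2$ has Milnor number at most μ.

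**Lemma 2.2.** *If $\kappa\le2$ or $d\le8$, then the family $F$ of a game can be approximated by a family $F'$ such that, for some μ, every map close to one of the maps $F'(t,\cdot)$ is μ-tame.*

**Proof.** The matrix $D_{\boldsymbol x}F$ has an invertible diagonal block of size $\max_in_i$, so its corank is at most κ. In any case, the jets of zeros of corank at least three have codimension $n+9$.

Let $\Sigma_r$ be the algebraic set of $r$-jets Ψ for which $|\Psi|^2$ has Milnor number greater than $r$. Every jet $j$ has an extension with finite Milnor number. Indeed, for large $N$ the germ $(1-\theta)j+\theta(X^N+iY^N)$ has this property at $\theta=1$, hence for θ near 1, and we can divide it by $1-\theta$. By Tougeron's lemma [21], this extension property implies $\operatorname{codim}\Sigma_r\to\infty$.

For a fixed minor, the jet of Ψ depends submersively on the jet of $F$. Thus the jets to be avoided have codimension greater than $n+d$, and Thom's transversality theorem gives $F'$. Compactness and upper semicontinuity of multiplicities give μ. □

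The remaining lemmas of this section are classical.

**Lemma 2.3** [8, Chapter 5]. *Let $\gamma(\tau)=(\tau^e,Y(\tau))$, with $\operatorname{ord}Y\ge e\ge2$, be a primitive parametrization of a complex branch. Let β be the largest order of $Y(\tau)-Y(\zeta\tau)$, where $\zeta^e=1\ne\zeta$. Let $q_0,q_1,\dots$ be the infinitely near points of γ, with multiplicities $e_0,e_1,\dots$, and let $q_0,\dots,q_h$ be the centers of its minimal embedded resolution. Then:*

(i) *$e_i=1$ for $i\ge h-1$, the point $q_h$ lies on two exceptional curves, and $e_0+\dots+e_h=\beta+e-1$;*

(ii) *for $r\ge h$, a branch with the same characteristic exponents passes through $q_0,\dots,q_r$ if and only if one of its Puiseux series agrees with $Y$ in all orders below $\beta+r-h$.*

**Lemma 2.4** [18]. *Suppose that a monic polynomial in $Y$, with coefficients analytic in $(\sigma,X)$, has discriminant equal to a power of $X$ times a unit. Then its roots are analytic in $(\sigma,X^{1/N})$ for some $N$. Their pairwise differences have orders in $X$ independent of σ.*

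**Lemma 2.5** [14]. *Let $m\ge11$ be prime. An elliptic curve over $\mathbb C(X)$ with a rational point of order $m$ is isomorphic, together with this point, to a pair defined over $\mathbb C$.*

Indeed, such pairs are classified by a modular curve of genus $(m-5)(m-7)/24\ge1$, and every rational map from a line to that curve is constant.

A local minimizer of a smooth nonlinear program is *nondegenerate* if the active gradients are independent, strict complementarity holds, and the second-order sufficient condition holds.

**Lemma 2.6** [20, 10]. *If the active gradients are independent, then all local minimizers are nondegenerate after almost every linear perturbation of the objective. A nondegenerate minimizer persists under $C^2$-small perturbations, with local uniqueness and uniform quadratic growth. It depends smoothly on smooth parameters, and the derivative of the value is the partial derivative of the Lagrangian.*

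## 3. Generic Viscosity Solutions

Suppose that all equilibria, for all $t$, have finite multiplicity. We compare ω with

$$\omega_0(t)=\max\{L(t,\boldsymbol x):\boldsymbol x\in\mathcal N(t)\text{ has nonzero index}\}.$$

This function is lower semicontinuous, jointly in $t$ and the data, and $\omega_0\le\omega\le\omega^\varepsilon$.

We call $t^*$ *simple* if every equilibrium at $t^*$ is regular or is a fold at which $L>\omega_0(t^*)$. Near a simple point we define the following functions.

The regular equilibria with $L=\omega_0(t^*)$ continue as smooth maps $\boldsymbol x^j(t)$. We put

$$\ell_j(t)=L(t,\boldsymbol x^j(t)),\qquad a_j(t)=\big|(D_{\boldsymbol x}\widehat F)^{-\top}\nabla_{\boldsymbol x}L\big|(t,\boldsymbol x^j(t)).$$

Near the $h$-th fold, the image of $\widehat F(t,\cdot)$ is bounded by a smooth hypersurface. Let $g_h(t)$ be the signed distance from $0$ to this hypersurface, positive when $0$ is outside the image. Near the fold there are two regular equilibria if $g_h<0$, one fold if $g_h=0$, and no equilibrium if $g_h>0$.

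For $r\ge0$ consider the program

$$(Q_r)\quad\text{minimize } u\ \text{ subject to }\ \ell_j(t)+ra_j(t)\le u,\quad g_h(t)\ge r,\quad |t|^2\le1 .$$

Near $(t^*,\omega_0(t^*))$, the feasible set of $(Q_0)$ is the epigraph of $\omega_0$.

**Definition 3.1.** The data are *nondegenerate* if all equilibria have finite multiplicity, $\omega_0$ has a unique minimizer $t^*$, and the following hold: $t^*$ is simple, $(t^*,\omega_0(t^*))$ is a nondegenerate minimizer of $(Q_0)$, and $a_j(t^*)\neq0$ for all $j$.

**Proposition 3.1.** *Nondegenerate data form an open subset of $\mathcal D$. For such data, $v=\omega_0(t^*)$ and $t^*$ is the only viscosity solution. If $\theta_j$ and $\sigma_h$ are the multipliers of the first two groups of constraints in $(Q_0)$, then*

$$v^\varepsilon=v+\sqrt{2\varepsilon}\,\Big(\sum_j\theta_ja_j(t^*)+\sum_h\sigma_h\Big)+O(\varepsilon),\qquad |t_\varepsilon-t^*|=O(\sqrt\varepsilon).\tag{1}$$

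*Problem $(P)$ has a solution if and only if there is no fold at $t^*$.*

**Proof.** Outside any neighborhood of $t^*$, the function $\omega_0$ exceeds its minimum by a fixed amount, also for nearby data. Openness therefore follows from Lemma 2.6.

Near $t^*$ we have $\omega=\omega_0=\max_j\ell_j$ wherever all $g_h>0$. Such points accumulate at $t^*$, because the active gradients are independent. Hence $v=\omega_0(t^*)$. Only $t^*$ can solve $(P)$, and it does so exactly when it carries no fold.

Put $r=\sqrt{2\varepsilon}$, so that $\widetilde{\mathcal N}^\varepsilon(t)=\{|\widehat F(t,\cdot)|<r\}$. Let $t$ be near $t^*$. If some $g_h(t)<r$, this set contains a point near the corresponding fold, and $\omega^\varepsilon(t)$ exceeds $v$ by a fixed amount. Otherwise, using $\widehat F$ as a coordinate system near each $\boldsymbol x^j$, we get

$$\omega^\varepsilon(t)=\max_j\big(\ell_j(t)+ra_j(t)\big)+O(r^2).$$

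Lemma 2.6, applied to $(Q_r)$, gives the expansion of $v^\varepsilon$. The solution of $(Q_r)$ is within $O(r)$ of $t^*$. By quadratic growth, $t_\varepsilon$ is within $O(r)$ of that solution. □

The main difficulty is density. A generic family with many parameters contains very degenerate games, and we must show that the minimizer avoids them.

Let $\mathcal P$ be the space of pairs $p=(F,L)$ of polynomial maps $\mathbb R^n\to\mathbb R^n\times\mathbb R$ of degree at most $D$. Let $\Omega\subset\mathcal P$ be an open semi-algebraic set on which $F$ is μ-tame. On Ω define

$$M(p)=\max\{L(z):z\in K\text{ is a zero of }F\text{ of nonzero index}\}.$$

The function $M$ is semi-algebraic, since an index is a bounded signed count of preimages of a small regular value. Simple pairs are defined in the same way as simple points. We write $\lambda\in\partial M(p)$ when

$$M(p')\ge M(p)+\langle\lambda,p'-p\rangle+o(|p'-p|).$$

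**Proposition 3.2.** *If $D\ge n\mu(4\mu+2)$, then the set*

$$\Gamma=\{(p,\lambda):p\in\Omega\text{ is not simple},\ \lambda\in\partial M(p)\}$$

*has dimension less than $\dim\mathcal P$.*

**Proof.** Stratify the non-simple pairs into analytic manifolds $S$ on which $M$ is analytic and $\dim\partial M(p)$ is constant. All elements of $\partial M(p)$ agree with $d(M|_S)$ on $T_pS$, so $\dim\partial M(p)\le\operatorname{codim}S$. If the assertion fails, equality holds on some stratum $S$.

After shrinking $S$, the zeros $z$ depend analytically on $p\in S$, and their indices, their multiplicities and the signs of $L(z)-M$ are constant. Fix one zero $z$. We show that it is regular or is a fold with $L(z)>M$. Since $z$ is arbitrary, this is a contradiction. We shrink $S$ further whenever needed.

*Step 1: neutral arcs.* Call an analytic arc $p_s$ through $p\in S$ *neutral* if $M(p_s)\le M(p)+o(|s|)$ for both signs of $s$. Then $\langle\lambda,\dot p\rangle=0$ for all $\lambda\in\partial M(p)$. The differences of these λ span the annihilator of $T_pS$. Hence

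$$\dot p\in T_pS\quad\text{and}\quad d(M|_S)(\dot p)=0.\tag{2}$$

*Step 2: local deformations give arcs.* Let Ψ be the reduced germ at $z$, and let Λ be the restriction of $L$ to the same surface. Let $(\Psi_s,\Lambda_s)$ be an analytic deformation of these germs. Near $z$, add $\Psi_s-\Psi$ to the two remaining components of $F$ and add $\Lambda_s-\Lambda$ to $L$. Change nothing near the other zeros. Call the result $p_s^\sharp=(F_s^\sharp,L_s^\sharp)$, and let $I$ be the ideal generated by $F^\sharp_s$ in the analytic germs in $(\boldsymbol x,s)$ at these zeros.

The quotient by $I$ is a free module of rank at most μ over the germs in $s$. By the Cayley–Hamilton theorem, $I$ contains, for each coordinate, a monic polynomial of degree at most μ in that coordinate, with coefficients analytic in $s$.

Put $R=4\mu+2$. Hermite interpolation of $p_s^\sharp-p$ modulo the $R$-th powers of these polynomials gives an analytic arc $p_s\in\mathcal P$ with

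$$p_0=p,\qquad p_s\equiv p_s^\sharp\pmod{I^R}.$$

So $p_s$ and $p_s^\sharp$ have the same zeros, the same indices and the same costs at the zeros. Their velocities differ by terms of order at least $R-1$. We call the deformation neutral when $p_s$ is neutral.

*Step 3: vectors tangent to $S$.* The complex curve $|\Psi|^2=\Psi\overline\Psi=0$ is reduced, since its Milnor number is finite. We may assume that its order is constant along $S$. Choose real linear coordinates in which the $Y$-axis is not tangent to it. Its Puiseux roots then satisfy $Y_j(X)=O(X)$.

The order of its discriminant is its Milnor number plus its order minus one, which is at most $2\mu$. We may assume that this order is also constant along $S$, so that Lemma 2.4 applies.

Along an arc in $S$, let $\dot z=(\dot a,\dot b)\in\mathbb R^2$ be the velocity of the zero, and let $\nu_j(X)$ be the velocity of the root $Y_j$ at fixed $X$. The roots have the form $b(s)+Y_j(s,X-a(s))$, and their differences have constant order. Differentiation gives

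$$\nu_j(0)=\dot b-\dot a\,Y_j'(0),\qquad \nu_i-\nu_j=-\dot a\,(Y_i-Y_j)'+O(Y_i-Y_j).\tag{3}$$

For a root of Ψ we have $\nu_j=-\dot\Psi/\Psi_Y$, and the roots of $\overline\Psi$ have the conjugate velocities. An error of order $R-1$ in $\dot\Psi$ changes $\nu_j$ only in orders greater than $2\mu$. By (2) and Step 2, *every neutral deformation satisfies* (3) *for some real vector $\dot z$.*

One consequence will be used repeatedly. Suppose that a branch of Ψ moves, to first order, by a real translation $w=(w_1,w_2)$, possibly zero. Its roots and their conjugates then have $\nu_j=w_2-w_1Y_j'$. Applying (3) to one root and one conjugate root gives

$$\dot z=w.\tag{4}$$

*Step 4: the case $L(z)<M$.* Every deformation $\Psi+sc$, with $c\in\mathbb C$, is neutral. Since the zero persists along $S$, (2) gives $c+D\Psi(0)\dot z=0$. So $D\Psi(0)$ is onto and $z$ is regular. From now on $L(z)\ge M$.

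*Step 5: all branches of Ψ are smooth.* Suppose that $\gamma=(\tau^e,Y(\tau))$ is a branch with $e\ge2$, and use the notation of Lemma 2.3. A deformation $\gamma_s=(X_s,Y_s)$ deforms Ψ: we replace the corresponding factor by $\prod(Y-Y_s(\tau))$, the product running over the small solutions of $X_s(\tau)=X$. The velocity of the root is

$$\nu=\det(\gamma',\dot\gamma)/(e\tau^{e-1}).$$

If all real zeros other than the origin have index zero, then the index at the origin is unchanged and the deformation is neutral.

Since $\gamma\ne\overline\gamma$, only finitely many $q_i$ are real. Let $r$ be the larger of $h$ and the index of the last real one, and put $N=\beta+r-h$. The strict transform $\widetilde\gamma$ at $q_{r-1}$ is smooth. We deform it and blow down. Along $\widetilde\gamma$, the Jacobian of the blow-down has order $e_0+\dots+e_{r-2}=N+e-3$. Therefore

$$\nu=\text{unit}\cdot\tau^{N-2}\det(\widetilde\gamma',\dot{\widetilde\gamma}).\tag{5}$$

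Assume first that $q_r$ is not real. Then $r=h$ and $N=\beta$. The point $q_{r-1}$ is not real either, since two real exceptional curves meet at a real point. So no small deformation of $\widetilde\gamma$ creates a real zero other than the origin, and all these deformations are neutral.

By (5) we can obtain $\nu=c\tau^j+\cdots$ for every $c\in\mathbb C$ and for $j=N-2,N-1$. Choose ζ such that $Y(\tau)-Y(\zeta\tau)$ has order $N$. For one of the two values of $j$ we have $\zeta^j\neq1$. Modulo $\tau^N$, the differences $\nu(\tau)-\nu(\zeta\tau)$ then span at least two real dimensions. But (3) confines them to one real line.

Assume next that $q_r$ is real. Then $q_{r+1}$ is not. In real coordinates $(x,y)$ at $q_{r-1}$, the strict transform is $y=\phi(x)=c_2x^2+\cdots$ with $c_2\notin\mathbb R$. For real $b_1,b_2$, deform it to

$$y=\phi(x+sb_1)+sb_2x .$$

This curve has a single real point, which is a fold. The point blows down either to the origin or to a fold, so the deformation is neutral. The determinant in (5) is a unit times $(2c_2b_1+b_2)x+\cdots$. Thus we obtain $\nu=c\tau^{N-1}+\cdots$ for every $c\in\mathbb C$.

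The branch $\overline\gamma$ passes through $q_r$ but not through $q_{r+1}$. By Lemma 2.3(ii), some difference $Y(\tau)-\overline Y(\zeta\tau)$ has order exactly $N$, where the bar conjugates the coefficients. For suitable $c$, the difference $\nu(\tau)-\overline\nu(\zeta\tau)$ has order $N-1$. But (3) allows only the order $N-e$, or an order at least $N$. Both cases are impossible.

*Step 6: there is only one branch.* We now have $\Psi=\text{unit}\cdot\prod_j\Psi_j$ with $\Psi_j=Y-\phi_j(X)$. The index of $\Psi_j$ is $0$ if $\operatorname{Im}\phi_j$ has even order. Otherwise it is $\pm1$, according to the sign of the leading coefficient. Indices add under products. Suppose that there are at least two factors.

If $L(z)=M$, translate one factor by $sw$, where $w\ne0$ and $d\Lambda(0)w=0$. The zeros are $0$ and $sw$, so the deformation is neutral. Then (4) gives both $\dot z=w$ and $\dot z=0$.

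If $L(z)>M$, the total index is zero. When some factor has index zero, translating it alone is neutral and gives the same contradiction. Otherwise two factors $\Psi_1,\Psi_2$ have opposite indices. Replace their product by

$$(\Psi_1+s)(\Psi_2-s)+s^2 .$$

For $X\ne0$ the two brackets have imaginary parts of opposite signs, so their product does not lie in $(-\infty,0]$. For $X=0$ the expression equals $Y^2$. Thus the origin remains the only zero, and the deformation is neutral. To first order it translates the two branches by $(0,-1)$ and $(0,1)$, which contradicts (4).

*Step 7: conclusion.* We have $\Psi=\text{unit}\cdot(Y-\phi(X))$ and $\operatorname{Im}\phi=X^l\psi(X)$, where $\psi(0)\neq0$ and $l$ is the multiplicity. We keep $\operatorname{Re}\phi$ and ψ fixed.

If $l\ge4$ is even, replace $X^l$ by $X^{l-4}(X^2+s)^2$. All zeros have index zero, so this is neutral. But $\nu-\overline\nu$ has order $l-2$, contrary to (3).

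If $l\ge3$ is odd, then $M=L(z)$ along $S$. Replacing $X^l$ by $X^{l-2}(X+s)^2$ is neutral. Here (3) gives $\dot a=-2/l$, and $\dot z$ spans $\ker D\Psi(0)$. By (2), $d\Lambda(0)$ vanishes on this kernel, and this holds at every point of $S$. The deformation $(\Psi,\Lambda+sX)$ is also neutral and has $\dot z=0$. It violates this identity to first order, contrary to (2).

Finally, if $l=2$ and $L(z)=M$, then $(\Psi,\Lambda+s)$ is neutral and has $\dot z=0$. It gives $d(M|_S)(\dot p)=1$, contrary to (2). So $l=1$, or $l=2$ and $L(z)>M$. □

**Theorem 3.1.** *If $\kappa\le2$ or $d\le8$, then nondegenerate data are open and dense in $\mathcal D$. For these data the viscosity solution is unique and* (1) *holds, with a positive coefficient of $\sqrt\varepsilon$.*

**Proof.** The coefficient is positive because the $\theta_j$ sum to one. By Proposition 3.1, only density remains.

By Lemma 2.2 and polynomial approximation, we may replace $(F,L)$ by a polynomial family $\Phi:T\to\Omega$, with Ω and $D$ as in Proposition 3.2. Note that μ is fixed before $D$ is chosen. For small $a\in\mathcal P$ and $b\in\mathbb R^d$, put

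$$w(a,b)=\min_{t\in T}\big[M(\Phi(t)+a)+\langle b,t\rangle\big].$$

This semi-algebraic function is differentiable at almost every $(a,b)$. At such a point, let $t$ be a minimizer, and put $p=\Phi(t)+a$ and $\lambda=\nabla_aw(a,b)$. We have

$$M(p')+\langle b,t'\rangle\ge w(p'-\Phi(t'),b)$$

near $(t,p)$, with equality at $(t,p)$. Hence $\lambda\in\partial M(p)$. Also, $b+D\Phi(t)^\top\lambda$ is zero if $|t|<1$, and is a multiple of $t$ if $|t|=1$.

So the parameters $(a,b)$ for which such a $p$ is not simple lie in a set of dimension at most $\dim\Gamma+d<\dim\mathcal P+d$. For almost every $(a,b)$, all minimizers are therefore simple.

Near a simple pair, the functions $\ell_j-\ell_1$ $(j\ne1)$ and $g_h$ can be defined on $\mathcal P$, using $F$ in place of $\widehat F$. Their differentials are independent, by interpolation at the zeros. For almost every $a$, the restrictions of $\Phi+a$ to the interior and to the boundary of $T$ are transversal to the countably many local manifolds that these functions define. This gives independence of the active gradients in $(Q_0)$.

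Fix such small $a,b$, and realize the perturbed family by a game, using Lemma 2.1(ii). The matrix factor only rescales the gradients of the $g_h$. Choose a minimizer $t^*$ and make it unique by adding a small multiple of $|t-t^*|^2$ to $L$.

After a further small linear perturbation in $t$, all minimizers of $\omega_0$ stay near $t^*$ and remain simple. By Lemma 2.6 we can make them nondegenerate. Another quadratic term makes one of them unique. Finally, add $\langle c,F\rangle$ to $L$, with $c$ small and generic. This leaves the cost of every equilibrium unchanged and makes all $a_j$ nonzero. □

Folds cannot be excluded from the theorem.

**Example 3.1.** Let $k=2$ and $d=n_1=n_2=1$. With $U=20x_1$, put

$$f_1=\Big(x_1-\frac{x_2}2\Big)^2,\qquad f_2=\Big(x_2-\frac{4U+3t}{10(U^2+1)}\Big)^2,\qquad L=U-t .$$

The equilibria are given by $U^3-3U=3t$. For $t\ge-2/3$ we have $\omega(t)\ge0$. For $t<-2/3$ the equilibrium is unique, and ω decreases to $-4/3$ as $t\uparrow-2/3$. At $t^*=-2/3$ there is a regular equilibrium $U=-2$, with $\ell'(t^*)=-2/3$, and a fold $U=1$. The data are nondegenerate. Hence every nearby problem has a unique viscosity solution and no exact solution.

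## 4. Persistent Slow Convergence

In the plane, the branches of an equation can be moved separately, and Section 3 relies on this. We now construct a system in three variables for which every splitting of a multiple zero harms the leader.

Fix a prime $m\ge11$. Give the variables $\xi=(X,Y,W)$ the weights $1,1,2$.

**Lemma 4.1.** *There are real forms $q,A,B$ in $(X,Y)$, of degrees $4,m,m-2$ and monic in $Y$, such that*

$$q=Y^4+\alpha_2X^2Y^2+\alpha_3X^3Y+\alpha_4X^4,\qquad A^2-qB^2=cX^{2m},$$

*where $q$ is squarefree and $\alpha_3c\ne0$. They have the following rigidity property. Let $\tilde q,\tilde A,\tilde B$ be polynomials with these leading forms, and let $\tilde q$ contain neither $Y^3$ nor $X^2Y$. If $\tilde A^2-\tilde q\tilde B^2$ is independent of $Y$, then $(\tilde q,\tilde A,\tilde B)=(q,A,B)$.*

**Proof.** Take a real elliptic curve with origin $O$ and a real point $P$ of order $m$. A real function $Y$ with simple poles at $O$ and $P$ presents the curve as $W^2=q(1,Y)$, with $q$ of the stated form. A real function with divisor $m(P-O)$ can be normalized to $A(1,Y)+WB(1,Y)$, with $A$ and $B$ monic of the stated degrees. Its norm is a nonzero constant, and we homogenize. If $\alpha_3=0$, then $W+Y^2+\alpha_2/2$ would have constant norm and $P$ would have order two.

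For rigidity, write $\tilde q=Y^4+a_2(X)Y^2+a_3(X)Y+a_4(X)$. The curve $W^2=\tilde q$ has genus one over $\mathbb C(X)$, and it has two rational points $\infty_\pm$ at infinity. The norm of $\tilde A+W\tilde B$ is a nonzero element of $\mathbb C(X)$. So this function has divisor $m(\infty_--\infty_+)$.

By Lemma 2.5, the curve with these two points is isomorphic to a constant one, $W^2=Y^4+b_2Y^2+b_3Y+b_4$. An isomorphism preserving the two points acts affinely on $Y$. It acts linearly, since both quartics have root sum zero. Thus $a_j=b_j\lambda^j$ for some $\lambda\in\mathbb C(X)$.

The polynomial $a_3$ has degree three and no $X^2$ term. Hence λ is a constant multiple of $X$, and $\tilde q=q$. Finally, $\tilde A+W\tilde B$ and $A+WB$ have the same divisor and the same leading coefficient, so they coincide. □

Put $h=W^2-q$ and $g_0=A+WB$. The equation $h=0$ defines a curve $\mathcal C$ of genus one in the weighted projective plane. The form $g_0$ vanishes on $\mathcal C$ only at $(0,1,-1)$, to order $2m$.

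Choose $2m$ distinct real points $\xi_j=(X_j,1,W_j)$ within distance δ of that point, placed symmetrically about it for the group law. By Abel's theorem they are the zeros of a real form $g_\delta=A_\delta+WB_\delta$ of weight $m$. We normalize it so that $g_\delta\to g_0$ as $\delta\to0$. Define

$$\Theta=(h,g_\delta,J),\qquad J=\frac{\partial(h,g_\delta)}{\partial(X,W)}.$$

The components have weights $4,m,m+1$. Since $J(\xi_j)\ne0$, the origin is the only complex zero of Θ. Consequently, every perturbation of Θ by terms of lower weight has finitely many zeros.

Let $\mathcal B$ be the space of perturbations $u=(u_1,u_2,u_3)$ such that:

- $u_1$ is a polynomial in $(X,Y)$ of degree at most three, without $Y^3$ and $X^2Y$;
- $u_2$ has terms of weight less than $m$ and has degree at most one in $W$;
- $u_3$ has terms of weight at most $m$ and lies in a fixed graded complement of the ideal $(h,g_\delta)$.

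Its dimension is $8+(m^2-m+1)+(m^2+m)=2m^2+9$.

For $\lambda>0$ and a map $\Phi=(\Phi_1,\Phi_2,\Phi_3)$, put

$$\Phi^\lambda(\xi)=(\lambda^{-4}\Phi_1,\lambda^{-m}\Phi_2,\lambda^{-m-1}\Phi_3)(\lambda X,\lambda Y,\lambda^2W).$$

Then $\Theta^\lambda=\Theta$. In a homogeneous basis of $\mathcal B$, each coefficient $u_\alpha$ is multiplied by some $\lambda^{-j_\alpha}$ with $j_\alpha\ge1$. Let $\rho(u)=\max_\alpha|u_\alpha|^{1/j_\alpha}$, so that $\rho(u^\lambda)=\rho(u)/\lambda$.

**Proposition 4.1.** *For small $\delta>0$ there is a linear form γ on $\mathcal B$, with $\gamma(u^\lambda)=\gamma(u)/\lambda$, such that for every $u\neq0$ the map $\Theta+u$ has a real zero of nonzero index at which $Y+\gamma(u)>0$.*

**Proof.** Write $\Theta+u=(W^2-\tilde q,\ \tilde A+W\tilde B,\ \tilde J)$. For fixed $Y$, the first two equations have $2m$ complex solutions $(X,W)$, counted with multiplicity. Their $X$-coordinates are the roots of the resultant $\mathcal R=\tilde A^2-\tilde q\tilde B^2$.

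At a level $Y$ containing no zero of $\Theta+u$, let $N_\pm(Y)$ be the sum of the planar indices of the real solutions with $\pm\tilde J>0$. The sum $N_++N_-$ is independent of $Y$. The difference $N=N_+-N_-$ equals $2m$ for large $Y$, since the planar index at $\xi_j$ is the sign of $J(\xi_j)$.

Compute the degree of $\Theta+u$ on a wide box between two levels by counting boundary preimages of the positive third semi-axis. Up to sign, it is the change in $N_+$, which is half the change in $N$. It therefore suffices to find a level with

$$Y>-\gamma(u),\qquad N(Y)<2m.\tag{6}$$

*The case $(u_1,u_2)\neq0$.* It is enough to find $Y>-\gamma(u)$ at which $\mathcal R$ has a nonreal root. We will choose γ to depend only on $(u_1,u_2)$. By scaling, we may assume that this pair lies in the compact set $\{\rho=1\}$.

First take $\delta=0$. The leading form of $\mathcal R$ is then $cX^{2m}$. So the sum of the squares of its roots is

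$$\gamma_1(u)Y+\gamma_0(u),$$

where $\gamma_0$ is a polynomial and $\gamma_1$ is linear, with $\gamma_1(u^\lambda)=\gamma_1(u)/\lambda$.

If $\gamma_1<0$, there are nonreal roots for all large $Y$. If $\gamma_1=0$, there are nonreal roots for arbitrarily large $Y$. Otherwise the roots would stay bounded as $Y\to+\infty$, and $\mathcal R$ would be independent of $Y$, contrary to Lemma 4.1.

Nonreal roots persist under perturbation. By compactness there is $c_1>0$ such that, whenever $\gamma_1<c_1$, there is a nonreal root at some $Y>0$. Choose $C$ with $(C-1)c_1^2>\max|\gamma_0|$, and put $\gamma=C\gamma_1$.

If $\gamma_1<c_1$, the levels already found include one with $Y>-\gamma$. If $\gamma_1\ge c_1$, the sum of squares is negative at $Y=-(C-1)\gamma_1>-\gamma$. So the required level always exists when $\delta=0$. By persistence and compactness, it exists for all small δ, with the same γ.

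*The case $(u_1,u_2)=0$.* Here $\gamma(u)=0$. Let $e$ be the nonzero homogeneous part of $u_3$ of least weight $l\le m$. The differential $(Y\,dX-X\,dY)/W$ is holomorphic on $\mathcal C$. Multiplying it by $eY^{m-l}/g_\delta$ and applying the residue theorem gives

$$\sum_je(\xi_j)/J(\xi_j)=0 .$$

If all the terms vanished, the function $eY^{m-l}/g_\delta$ would be constant on $\mathcal C$, and zero if $l<m$. Then $e$ would lie in $(h,g_\delta)$, which is excluded. So some term is negative. For small $Y>0$ we then have $\tilde J/J<0$ at the corresponding solution $(X_jY,Y,W_jY^2)$, and (6) follows. □

**Theorem 4.1.** *Let $\kappa\ge3$, let $m\ge11$ be prime, and let $d=2m^2+9$. There is a nonempty open subset of $\mathcal D$ on which:*

(i) *$(P)$ has a unique solution, which is also its only viscosity solution, and the worst equilibrium there has multiplicity $2m(m+1)$;*

(ii) *for some $c,C>0$ and all small $\varepsilon>0$,*

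$$c\,\varepsilon^{1/(2m+2)}\le v^\varepsilon-v\le C\,\varepsilon^{1/(2m+2)}.$$

**Proof.** Fix δ and γ as in Proposition 4.1. By persistence and compactness, there are a closed ball $Q\subset\mathbb R^3$ and a number $c_0>0$ with the following property:

(∗) if $\rho(u)=1$, every continuous map within $c_0$ of $\Theta+u$ on $Q$ has a zero in $Q$ with $Y+\gamma(u)\ge c_0$.

We take $Q$ large enough to contain the $\xi_j$ and the unit cube in its interior.

*Step 1: the model problem.* Since $n_i+3\le n$, there is a linear isometry $E:\mathbb R^3\to\mathbb R^n$ whose range meets each factor $\mathbb R^{n_i}$ only at $0$. The projection $\Pi=I-EE^\top$ then has positive definite diagonal blocks. For $t\in\mathcal B$ near $0$, put

$$G(t,\boldsymbol x)=\Pi\boldsymbol x+E(\Theta+t)(E^\top\boldsymbol x).$$

Since $D\Theta(0)=0$, each equation $G_i=0$ has a local solution $x_i=B_i(t,\boldsymbol x_{-i})$. Extend $B_i$ by a cutoff, keeping its values inside $K_i$, and put $f_i=\frac12|x_i-B_i|^2$. This game satisfies (a₁) and (a₂). On a small ball $U$ around $0$ we have $F=SG$, with $S$ smooth and invertible.

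Let χ be a cutoff supported in $U$ and equal to one on $\frac12U$. With $(X,Y,W)=E^\top\boldsymbol x$, put

$$L(t,\boldsymbol x)=\chi(\boldsymbol x)\big(1+Y+\gamma(t)\big)-1 .$$

By a dilation, identify $T$ with a ball around $0$ in $\mathcal B$. Take it so small that the equilibria in $U$, and the rescaled copies of $Q$ used below, lie in $\frac14U$, and that $L>-1/2$ on $\frac12U$.

*Step 2: nearby problems.* Consider data $(f',L')$ close to the model. We write ϑ for quantities that tend to zero with the distance between the data. For small ε, every ε-equilibrium either lies in $\frac12U$, or lies outside $U$ and costs $-1+\vartheta$.

Solve $\Pi S^{-1}F'=0$ for $\Pi\boldsymbol x$ in terms of $(t,\xi)$. The remaining three equations form a family of maps of ξ that is $C^\infty$-close to $\Theta+t$. We normalize it by the substitutions

$$\xi\mapsto(X+b_1,\ Y+b_2,\ W+b_3+b_4X+b_5Y),$$

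$$(\Phi_1,\Phi_2,\Phi_3)\mapsto(\Phi_1,\ \Phi_2-P_1\Phi_1,\ \Phi_3-P_2\Phi_1-b_6\Phi_2),$$

where $P_1$ and $P_2$ are polynomials of weights at most $m-5$ and $m-4$.

Consider the Taylor terms of weights below $4,m,m+1$. At Θ, their derivative with respect to the parameters $(b,P_1,P_2)$ is an isomorphism onto a complement of $\mathcal B$. Indeed, $b_1,\dots,b_5$ control the coefficients of $X^2Y,Y^3,W,XW,YW$ in the first component, because $\alpha_3\ne0$. The other parameters supply the multiples of $h$ and $g_\delta$.

After a preliminary reduction of the radius of $T$, the implicit function theorem gives normalized maps $\Phi_t$ whose lower terms $u(t)$ lie in $\mathcal B$. The parameters are $C^\infty$-small, and $u$ is $C^1$-close to the identity. So $u$ has a unique zero $t_0$. Writing $\rho=\rho(u(t))$, we have $|t-t_0|\le C\rho$.

The difference $\Phi_t-\Theta-u(t)$ is $C^\infty$-small and has no terms of lower weight. By Taylor's formula,

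$$|\Phi_t^\lambda-\Theta-u(t)^\lambda|\le\vartheta\quad\text{on }Q,\tag{7}$$

uniformly in $0<\lambda\le1$, wherever the left side is defined. Let $\Lambda(t,\xi)$ be the cost $L'$ in the normalized coordinates, and put $v_0=\Lambda(t_0,0)$. Closeness in $C^1$ gives

$$|\Lambda(t,\xi)-v_0-Y-\gamma(u(t))|\le\vartheta\,(\rho+|\xi|).\tag{8}$$

*Step 3: the exact problem.* If $t\ne t_0$, apply (∗) and (7) with $\lambda=\rho$. We obtain a zero of $\Phi_t$ with $|\xi|\le C\rho$ and $Y+\gamma(u(t))\ge c_0\rho$. By (8),

$$\omega(t)\ge v_0+\tfrac12c_0\rho.\tag{9}$$

At $t_0$, apply (7) with $\lambda=\max(|X|,|Y|,|W|^{1/2})$. Since Θ vanishes only at the origin,

$$|\Phi_{t_0}(\xi)|\ge c\,|\xi|^{m+1}.\tag{10}$$

Hence $\omega(t_0)=v_0=v$. As $\omega^\varepsilon\ge\omega$ and $v^\varepsilon\to v$, (9) also gives $t_\varepsilon\to t_0$. The principal part of $\Phi_{t_0}$ is close to Θ, so the weighted Bézout formula gives the multiplicity $4m(m+1)/2$. This proves (i).

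*Step 4: the regularized problem.* By Lemma 2.1, the total regret is comparable to $|F'|^2$. By (10), the ε-equilibria in $U$ at $t_0$ are within $C\varepsilon^{1/(2m+2)}$ of the exact one. This gives the upper bound in (ii).

For the lower bound, fix a small $\theta>0$ and let $\lambda>0$ be small. If $\rho\ge\theta\lambda$, then (9) gives $\omega^\varepsilon(t)\ge v+\frac12c_0\theta\lambda$.

If $\rho<\theta\lambda$, then $\Phi_t^\lambda$ is close to Θ on $Q$, by (7). The point $\xi_1$ is a regular zero of $(h,g_\delta)$ in the plane $Y=1$, so it persists. Hence there is a point with $Y=\lambda$ and $|\xi|\le C\lambda$ at which the first two components of $\Phi_t$ vanish and the third is $O(\lambda^{m+1})$. Its regret is at most $C\lambda^{2m+2}$. By (8), its cost is at least $v+\lambda/2$.

Now take $\lambda=c'\varepsilon^{1/(2m+2)}$, with $c'$ so small that this regret is less than ε. In both cases $\omega^\varepsilon(t)\ge v+c\,\varepsilon^{1/(2m+2)}$. □

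The two theorems together give the following characterization.

**Corollary 4.1.** *Fix $n_1,\dots,n_k$. The following are equivalent:*

(i) *there is $\alpha>0$ such that, for every $d$, the estimate $v^\varepsilon-v=O(\varepsilon^\alpha)$ holds on a dense subset of $\mathcal D$;*

(ii) *for every $d$, nondegenerate data are open and dense in $\mathcal D$;*

(iii) *$n-\max_in_i\le2$.*

**Remark 4.1.** When $\kappa\ge3$, the smallest $d$ for which the generic square-root law fails lies between $9$ and $251$; its value is not determined here. Equilibria on the boundary of $K$, and the intermediate objectives of [15] with a positive optimistic weight, are not covered by the theorems.
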